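# A Short Convergence Proof for an Inertial Method for Split Common Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the inertial algorithm of Zhang and Cui for a consistent split common fixed point problem in Hilbert spaces, where the two mappings are quasi-nonexpansive and their complements are demiclosed at 0. We derive both of their weak convergence theorems from one short, self-contained argument, which sums two first-order inequalities. For inertial parameters $0\le\theta_k\le\theta<1$, it shows that the algorithm stops at a solution or converges weakly to one, provided that either $\sum_k\theta_k^2\|x^k-x^{k-1}\|^2<\infty$ or $\theta<1/3$. These conditions are weaker than the original ones.

## 1. Introduction

The split common fixed point problem, introduced by Censor and Segal [1], extends the split feasibility problem of signal and image reconstruction [2, 3]. Let $H_1,H_2$ be real Hilbert spaces and $A\colon H_1\to H_2$ a bounded linear mapping. Given $U\colon H_1\to H_1$ and $T\colon H_2\to H_2$, with fixed point sets $F(U)$ and $F(T)$, one seeks a point $\bar x$ such that

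$$\bar x\in F(U),\qquad A\bar x\in F(T). \tag{1}$$

Wang [4] gave a method for (1) whose stepsize does not involve $\|A\|$. Zhang and Cui [5] combined a step of this type with the inertial extrapolation

$$w^k=x^k+\theta_k(x^k-x^{k-1}),\qquad \theta_k\ge0.$$

Their method is Algorithm 1 below. Assume that (1) has a solution, that $U$ and $T$ are quasi-nonexpansive, and that $I-U$ and $I-T$ are demiclosed at 0. Theorems 1 and 2 of [5] then give weak convergence to a solution under the following two conditions, respectively:

- **(c1)** $\theta_k\le\theta<1$ for all $k$, and $\sum_{k=1}^\infty\theta_k\|x^k-x^{k-1}\|^2<\infty$;
- **(c2)** $\{\theta_k\}$ is nondecreasing with limit $\theta\in[0,\sqrt5-2)$.

Conditions of these two kinds go back to Alvarez and Attouch [6], who studied the inertial proximal method and obtained the bound $1/3$ for nondecreasing parameters. Their analysis was extended to projections onto separating half-spaces by Alvarez [7] and by Alves, Geremia, and Marcavillaca [8, Theorems 2.2 and 2.3]. The latter framework contains the iteration studied here. Maulén, Fierro, and Peypouquet [9, Theorems 4 and 6] gave a compact treatment for families of quasi-nonexpansive mappings.

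For nondecreasing parameters, the proofs in [5, 8, 9] follow a common plan. First, $\|w^k-z\|^2$ is expanded for a solution $z$, and $\|x^{k+1}-w^k\|^2$ is estimated from below. These estimates and the monotonicity of $\{\theta_k\}$ show that an energy of the form

$$\|x^k-z\|^2-a_k\|x^{k-1}-z\|^2+b_k\|x^k-x^{k-1}\|^2 \tag{2}$$

decreases. Since (2) has a negative term, a separate argument is needed to bound it from below. A further argument then shows that $\|x^k-z\|$ converges.

In this paper, we replace all of these steps by one summation. The positive part of $\langle x^k-x^{k-1},x^k-z\rangle$ satisfies a first-order recursion, and it also controls both the length of each step and the growth of the distance to $z$. Summing these two relations gives the square summability of the steps and the convergence of $\|x^k-z\|$ together, under either (c1) or (c2).

Several ingredients are borrowed. Starting from an inequality such as (8) below, and using positive parts to prove that the distances converge, are ideas of [6]. There the positive part is taken of the difference of consecutive squared distances. The half-space interpretation is that of [7, 8]. Attouch and Cabot [10] handle general, not necessarily monotone, parameters in the relaxed proximal method by a weighted summation that absorbs the inertial terms. We therefore claim no priority for the constant $1/3$ or for dispensing with monotonicity. The contribution is the short proof, which we have not seen elsewhere.

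## 2. Preliminary

We write $\mathcal S$ for the solution set of (1) and assume throughout that $\mathcal S\neq\varnothing$. For a mapping $R$ of a real Hilbert space $H$ into itself, put $R'=I-R$. The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. A weak cluster point of a sequence is the weak limit of a subsequence.

**Definition 1.** The mapping $R$ is *quasi-nonexpansive* if $F(R)\ne\varnothing$ and $\|Rx-z\|\le\|x-z\|$ for all $x\in H$ and $z\in F(R)$.

**Definition 2.** The mapping $R'$ is *demiclosed at 0* if $y^k\rightharpoonup y$ and $R'y^k\to0$ imply $y\in F(R)$.

If $R$ is quasi-nonexpansive, expanding $\|(x-z)-R'x\|^2\le\|x-z\|^2$ gives

$$\|R'x\|^2\le2\langle R'x,x-z\rangle,\qquad x\in H,\ z\in F(R). \tag{3}$$

We also use the classical argument of Opial [11], and include its proof.

**Lemma 1.** *Let $C\subseteq H$ be nonempty. If $\{\|x^k-z\|\}$ converges for every $z\in C$ and all weak cluster points of $\{x^k\}$ lie in $C$, then $\{x^k\}$ converges weakly to a point of $C$.*

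*Proof.* The sequence is bounded, so it suffices to show that any two weak cluster points $u,v$ coincide. Since $u,v\in C$, the sequence

$$2\langle x^k,u-v\rangle=\|x^k-v\|^2-\|x^k-u\|^2+\|u\|^2-\|v\|^2$$

converges. Taking its limit along the two subsequences gives $\langle u,u-v\rangle=\langle v,u-v\rangle$, that is, $u=v$. □

## 3. The Algorithm

From now on, $U$ and $T$ are quasi-nonexpansive.

**Algorithm 1** (Zhang and Cui [5]). Take any $x^0,x^1\in H_1$. At step $k\ge1$, select $\theta_k\in[0,1]$ and compute

$$w^k=x^k+\theta_k(x^k-x^{k-1}), \tag{4}$$

$$g^k=U'w^k+A^*T'Aw^k,\qquad r_k=\|U'w^k\|^2+\|T'Aw^k\|^2. \tag{5}$$

Stop if $g^k=0$. Otherwise, set

$$x^{k+1}=w^k-\tau_kg^k,\qquad \tau_k=\frac{r_k}{2\|g^k\|^2}. \tag{6}$$

**Remark 1.** Let $z\in\mathcal S$. Apply (3) to $U$ at $w^k$ and to $T$ at $Aw^k$, with the fixed points $z$ and $Az$. Adding the two inequalities gives

$$r_k\le2\langle g^k,w^k-z\rangle. \tag{7}$$

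Hence, if the algorithm stops at step $k$, then $r_k=0$ and $w^k\in\mathcal S$. We may therefore assume below that it never stops.

## 4. Convergence Analysis

Geometrically, (6) projects $w^k$ onto the half-space of all $z$ satisfying (7). The next lemma records the two consequences that we need.

**Lemma 2.** *For all $k\ge1$ and $z\in\mathcal S$,*

$$\langle x^{k+1}-w^k,x^{k+1}-z\rangle\le0, \tag{8}$$

$$r_k\le4(1+\|A\|^2)\|x^{k+1}-w^k\|^2. \tag{9}$$

*Proof.* By (6) and (7),
$$\langle g^k,x^{k+1}-z\rangle=\langle g^k,w^k-z\rangle-\frac{r_k}{2}\ge0.$$
Multiplying by $-\tau_k$ gives (8). The triangle and Cauchy–Schwarz inequalities give $0<\|g^k\|^2\le(1+\|A\|^2)r_k$. Substituting this into $\|x^{k+1}-w^k\|^2=r_k^2/(4\|g^k\|^2)$ gives (9). □

**Theorem 1.** *Suppose that $\mathcal S\ne\varnothing$, that $U$ and $T$ are quasi-nonexpansive, and that $U'$ and $T'$ are demiclosed at 0. Let $0\le\theta_k\le\theta<1$ for all $k$, and assume one of the following:*

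- **(d1)** $\sum_{k=1}^\infty\theta_k^2\|x^k-x^{k-1}\|^2<\infty$;
- **(d2)** $\theta<1/3$.

*Then any infinite sequence $\{x^k\}$ generated by Algorithm 1 converges weakly to a point of $\mathcal S$.*

*Proof.* Fix $z\in\mathcal S$ and, for $k\ge1$, put

$$d^k=x^k-x^{k-1},\qquad p_k=\max\{\langle d^k,x^k-z\rangle,0\}.$$

Expanding the squared norm of $x^{k-1}-z=(x^k-z)-d^k$ gives

$$\|x^k-z\|^2+\|d^k\|^2\le\|x^{k-1}-z\|^2+2p_k. \tag{10}$$

Since $x^{k+1}-w^k=d^{k+1}-\theta_kd^k$, inequality (8) reads

$$\langle d^{k+1},x^{k+1}-z\rangle\le\theta_k\langle d^k,x^{k+1}-z\rangle=\theta_k\langle d^k,x^k-z\rangle+\theta_k\langle d^k,d^{k+1}\rangle,$$

and therefore

$$p_{k+1}\le\theta p_k+\theta_k\|d^k\|\,\|d^{k+1}\|. \tag{11}$$

We now sum these two inequalities. Define $P_n,D_n,M_n\ge0$ by

$$P_n=\sum_{k=1}^np_k,\qquad D_n^2=\sum_{k=1}^n\|d^k\|^2,\qquad M_n^2=\sum_{k=1}^n\theta_k^2\|d^k\|^2,$$

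and note that $M_n\le\theta D_n$. Summing (10) over $1\le k\le n$, and (11) over $1\le k\le n-1$ with the Cauchy–Schwarz inequality, we obtain

$$D_n^2\le\|x^0-z\|^2+2P_n,\qquad (1-\theta)P_n\le p_1+M_nD_n. \tag{12}$$

Thus, with $c=\|x^0-z\|^2+2p_1$,

$$(1-\theta)D_n^2\le c+2M_nD_n. \tag{13}$$

Under (d1), $\{M_n\}$ is bounded, so the right-hand side of (13) grows at most linearly in $D_n$. Under (d2), inequality (13) gives $(1-3\theta)D_n^2\le c$. In both cases $\{D_n\}$ is bounded. By (12), so is the nondecreasing sequence $\{P_n\}$, which therefore converges. By (10), $\|x^n-z\|^2-2P_n$ is nonincreasing, and it is bounded below. Hence $\{\|x^n-z\|\}$ converges.

It remains to locate the weak cluster points. Since $\{D_n\}$ is bounded, $d^k\to0$. Thus $w^k-x^k\to0$ and $x^{k+1}-w^k\to0$, and (9) gives $U'w^k\to0$ and $T'Aw^k\to0$. If $x^{k_l}\rightharpoonup x$, then $w^{k_l}\rightharpoonup x$ and $Aw^{k_l}\rightharpoonup Ax$, so $x\in\mathcal S$ by demiclosedness. Lemma 1 completes the proof. □

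Both theorems of [5] follow at once.

**Corollary 1** ([5, Theorems 1 and 2]). *Let $\mathcal S$, $U$, and $T$ be as in Theorem 1. Under either (c1) or (c2), any infinite sequence generated by Algorithm 1 converges weakly to a point of $\mathcal S$.*

*Proof.* Condition (c1) implies (d1), because $\theta_k^2\le\theta_k$. Condition (c2) gives $\theta_k\le\theta<\sqrt5-2<1/3$, which is (d2). □

The choice $\theta_k\equiv0$ recovers the noninertial result [5, Corollary 1].

**Remark 2.** The number $1/3$ in (d2) cannot be replaced by a larger one. We show this with a planar rotation, the test case used for inertial iterations by Cortild and Peypouquet [12]. The example plays no part in the proof above.

Let $\theta_k\equiv\theta\in(1/3,1)$, and choose $t\in(0,\pi/2)$ with $2\theta\cos t=1-\theta$. Put $\mu=e^{it}$. Since $\mu^{-2}=2(\cos t)\mu^{-1}-1$,

$$\nu:=(1+\theta)\mu^{-1}-\theta\mu^{-2}=2\theta\mu^{-1}+\theta=1-2i\theta\sin t.$$

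Take $H_1=H_2=\mathbb C$, viewed as $\mathbb R^2$, with $A=T=I$ and $Ux=(\bar\nu/\nu)x$. Then $U$ is a nontrivial rotation, $\mathcal S=\{0\}$, and the assumptions on the mappings hold. For $w^k\neq0$ the algorithm does not stop, and (6) becomes $x^{k+1}=\tfrac12(w^k+Uw^k)=w^k/\nu$. If $x^{k-1}=\mu^{k-1}$ and $x^k=\mu^k$, then $w^k=\nu\mu^{k+1}$, so $x^{k+1}=\mu^{k+1}$. Starting from $x^0=1$ and $x^1=\mu$, we obtain the sequence $x^k=\mu^k$, which does not converge.

## 5. Concluding Remarks

Both convergence theorems of Zhang and Cui follow from summing the two inequalities (10) and (11). The proof needs neither the energy (2), nor a preliminary bound on the iterates, nor a lemma on second-order recursions. Under the same assumptions on the problem, it also replaces the weight $\theta_k$ in (c1) by $\theta_k^2$, and replaces (c2) by the single requirement $\sup_k\theta_k<1/3$. We make no claim about the endpoint $\sup_k\theta_k=1/3$ when (d1) is not assumed, or about the relaxed iterations covered in [7–10].

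## References

[1] Y. Censor and A. Segal, "The split common fixed point problem for directed operators," *Journal of Convex Analysis*, vol. 16, pp. 587–600, 2009.

[2] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, vol. 8, pp. 221–239, 1994.

[3] C. Byrne, "A unified treatment of some iterative algorithms in signal processing and image reconstruction," *Inverse Problems*, vol. 20, pp. 103–120, 2004.

[4] F. Wang, "A new method for split common fixed-point problem without priori knowledge of operator norms," *Journal of Fixed Point Theory and Applications*, vol. 19, pp. 2427–2436, 2017.

[5] H. Zhang and H. Cui, "An inertial method for split common fixed point problems in Hilbert spaces," *Journal of Mathematics*, vol. 2021, Article ID 6661682, 2021.

[6] F. Alvarez and H. Attouch, "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping," *Set-Valued Analysis*, vol. 9, pp. 3–11, 2001.

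[7] F. Alvarez, "Weak convergence of a relaxed and inertial hybrid projection-proximal point algorithm for maximal monotone operators in Hilbert space," *SIAM Journal on Optimization*, vol. 14, pp. 773–782, 2004.

[8] M. Marques Alves, M. Geremia, and R. T. Marcavillaca, "A relative-error inertial-relaxed inexact projective splitting algorithm," arXiv:2002.07878, 2020.

[9] J. J. Maulén, I. Fierro, and J. Peypouquet, "Inertial Krasnoselskii-Mann iterations," arXiv:2210.03791, version of August 2023.

[10] H. Attouch and A. Cabot, "Convergence of a relaxed inertial proximal algorithm for maximally monotone operators," *Mathematical Programming*, vol. 184, pp. 243–287, 2020.

[11] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

[12] D. Cortild and J. Peypouquet, "Krasnoselskii-Mann iterations: inertia, perturbations and approximation," arXiv:2401.16870, 2024.
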